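# EXACT THRESHOLDS AND CONVEXITY IN THE STAGNATION OF GMRES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when GMRES, applied to a nonsingular diagonalizable matrix with more than $m$ distinct eigenvalues, makes no progress for $m$ steps for some right-hand side. Zavorin, O'Leary and Elman reduced this question to a nonlinear stagnation system and solved it in dimension 2, where the answer is a threshold on the condition number of the eigenvector matrix $V$. We extend their theorem to every dimension $n$ and every $m$ in three ways. For each spectrum we find the least condition number of $V$ that permits stagnation and, below it, the largest possible residual norm. For extreme $V$ (unit columns, all singular values but one equal) we describe the range of the stagnation map explicitly and obtain a necessary and sufficient threshold. For all $V$ near a generic singular matrix we reduce the problem exactly to a semidefinite program, and show that one run of GMRES decides it outside an explicit narrow band. We also prove that the range is convex for extreme $V$, as experiments had suggested. Conversely, if $n\ge4$ and the columns are not normalized, singular values force convexity only when at least $n-1$ of them are equal.

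**Key words.** Iterative methods, GMRES, stagnation, condition number, convexity, complete Pick kernel.

**Running Title:** Thresholds for Stagnation of GMRES

## 1. Introduction.

Started from $x_0=0$, GMRES [12] computes at step $m$ the residual $r_m=p(A)b$ of least norm with $p\in\Pi_m$. Here $\Pi_m$ is the set of polynomials of degree at most $m$ with $p(0)=1$. We call $A$ *$m$-stagnating* if $r_m=b$ for some $b\neq0$. For an $n\times n$ matrix, the case $m=n-1$ is *complete stagnation*.

For $A=V\Lambda V^{-1}$, Zavorin, O'Leary and Elman [15] characterized the stagnating vectors as the solutions of a quadratic system. For $n=2$ and unit eigenvectors, they proved that a solution exists exactly when $\kappa(V)$ reaches a threshold determined by the eigenvalues. For larger $n$ they obtained a necessary condition involving $\kappa(V)$ and solved the complete stagnation system for normal matrices. For extreme $V$ they proved symmetry properties of the range $S_V$ of the quadratic map, and reported experiments suggesting that this range is convex.

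Every nonzero spectrum admits stagnation for some matrix [8], so a quantitative answer must involve the eigenvectors. Meurant [11] gave criteria for complete stagnation of real matrices of order at most 4. In higher dimensions the main tool is the *polynomial test*: $A$ is not $m$-stagnating if $g(A)$ has positive definite Hermitian part for some polynomial $g$ of degree at most $m$ with $g(0)=0$ [4, 13]. The test is exact for normal matrices [7, 9] and triangular Toeplitz matrices [4], but not in general [4]. This failure is tied to the gap between worst-case and ideal GMRES [5, 6, 14]. Convexity of $S_V$ for $n\le3$ follows from a theorem of Lau, Li and Poon [10] on commuting matrices, and it can fail for $n=4$.

We give three extensions of the $2\times2$ theorem, each valid for all $n$ and $m$.

1. Let $\varepsilon_m=\min_{p\in\Pi_m}\max_j|p(\lambda_j)|$. The least $\kappa(V)$ compatible with $m$-stagnation is exactly $(1+\sqrt{1-\varepsilon_m^2})/\varepsilon_m$. This also gives the sharp form of the classical bound $\|r_m\|\le\kappa(V)\varepsilon_m\|b\|$ (Theorem 3.1).
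2. For extreme $V$, stagnation occurs exactly when $\kappa(V)$ reaches a threshold that we express in terms of the eigenvalues (Theorem 4.1 and Corollary 4.2).
3. For $V$ near a matrix of rank $n-1$ whose null vector has no zero entry, the polynomial test is exact. Up to an explicit error, stagnation is possible precisely when the residual norm for one particular unit right-hand side is at least $2/\sqrt5$ (Theorems 5.1 and 5.2).

Our convexity results use a link with complete Pick kernels [1]. The property of these kernels that we need is due, in operator-theoretic form, to Davidson and Hamilton [3] and to Aleman, Hartz, McCarthy and Richter [2]. We show that the eigenvector matrices in items 2 and 3 give rise to such kernels.

In Section 2 we recall the stagnation system and prove that the polynomial test is exact for all spectra if and only if $S_V$ is convex. Section 3 treats arbitrary eigenvector matrices. Section 4 treats extreme ones and determines the singular values that force convexity. Poorly conditioned eigenvector matrices are the subject of Section 5, and real matrices of Section 6.

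## 2. The Stagnation System.

The following assumptions hold throughout.

1. $A=V\Lambda V^{-1}\in\mathbb C^{n\times n}$ is nonsingular, $\Lambda=\operatorname{diag}(\lambda)$, and $1\le m\le n-1$. At least $m+1$ of the eigenvalues are distinct.
2. The right-hand side $b$ is a complex unit vector and $x_0=0$. Unmarked norms are Euclidean or spectral.
3. $V$ has singular values $\sigma_1\ge\dots\ge\sigma_n>0$, condition number $\kappa(V)=\sigma_1/\sigma_n$, and Gram matrix $W=V^HV=[w_{ij}]$. Its columns are normalized only where we say so.

Let $e$ be the vector of ones, let $\circ$ denote the entrywise product, and set

$$F_V(y)=\bar y\circ Wy,\qquad S_V=\{F_V(y): y^HWy=1\}.$$

The set $S_V$ is compact, lies in the hyperplane $\mathcal H=\{u:e^Tu=1\}$, and contains the coordinate vectors. If $b=Vy$, $u=F_V(y)$ and $D=\operatorname{diag}(d)$, then

$$b^HVDV^{-1}b=u^Hd. \tag{2.1}$$

Stagnation means that $b^HA^kb=0$ for $1\le k\le m$. Hence (2.1) gives the stagnation system of [15, Theorem 2.2]: the vector $b=Vy$ stagnates for $m$ steps if and only if

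$$F_V(y)\in L_m:=\{u: u^Hp(\lambda)=p(0)\text{ for all }p\text{ of degree at most }m\}. \tag{2.2}$$

Here $p(\lambda)$ is taken entrywise. The set $L_m$ is a nonempty affine subspace of $\mathcal H$, and $L_{n-1}$ is the single point $G(\lambda)$ given by

$$\overline{G(\lambda)_j}=\prod_{k\ne j}\frac{\lambda_k}{\lambda_k-\lambda_j}.$$

### 2.1. The Geometry of $S_V$.

We first collect some invariances. Part (b) is the adjoint symmetry of [15, Theorem 2.5].

LEMMA 2.1.

(a) *Scaling the columns of $V$ by nonzero numbers does not change $S_V$.*

(b) *Replacing $W$ by $W^{-1}$ replaces $S_V$ by its complex conjugate.*

(c) *If $W$ is block diagonal, then $S_V$ is convex if and only if the corresponding set for each block is convex.*

*Proof.* For (a), scale the entries of $y$ by the reciprocal factors. For (b), exchange $y$ and $Wy$. For (c), note that $S_V$ is convex if and only if the cone $F_V(\mathbb C^n)$ is convex, and that this cone is the product of the cones of the blocks. □

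The next lemma restates a known separation argument [4].

LEMMA 2.2. *The polynomial test succeeds if and only if $L_m\cap\operatorname{conv}S_V=\emptyset$. In particular, the test is exact when $S_V$ is convex.*

*Proof.* Map $\operatorname{conv}S_V$ into $\mathbb C^m$ by $u\mapsto(u^H\lambda^k)_{k=1}^m$. The image is compact and convex, and it omits $0$ exactly when the intersection is empty. This is equivalent to the existence of $c_1,\dots,c_m$ with $\operatorname{Re}\sum_kc_ku^H\lambda^k>0$ on $S_V$. Now apply (2.1) with $g(z)=\sum_kc_kz^k$. □

### 2.2. Eigenvector Matrices of Pick Type.

A positive definite matrix is *complete Pick* if it has no zero entry and the matrix of its reciprocal entries has exactly one positive eigenvalue; see [1]. We say that $V$ is of *Pick type* if $W$ or $W^{-1}$ is complete Pick. Column scaling changes the matrix of reciprocals by a congruence, so it preserves this property.

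The convexity in the next lemma follows from the factorization theorem of [3], and the extremal problem is modeled on the free outer functions of [2]. We give a direct matrix proof, including the uniqueness needed in Section 6. Observe that

$$\operatorname{conv}S_V=\{\operatorname{diag}(WX):X\succeq0,\ \operatorname{tr}(WX)=1\}.$$

LEMMA 2.3. *Let $W$ be complete Pick, and let $aa^H$ be the positive part of the Hermitian matrix $R=[1/w_{ij}]$. Then $a$ has no zero entry. Put $\gamma_j=1/a_j$. If an affine subspace $L\subset\mathcal H$ meets $\operatorname{conv}S_V$, then the semidefinite program*

$$\text{maximize }\gamma^HX\gamma\quad\text{subject to}\quad X\succeq0,\quad\operatorname{diag}(WX)\in L \tag{2.3}$$

*has a unique solution, and it has the form $yy^H$. Consequently $S_V$ is convex for every $V$ of Pick type.*

*Proof.* Since $aa^H-R\succeq0$, we have $|a_j|^2\ge1/w_{jj}>0$. By congruence, the matrix $\Gamma=[1-\gamma_i\bar\gamma_j/w_{ij}]$ is positive semidefinite. Write $\Gamma_{ij}=\sum_k\bar c_{ki}c_{kj}$ and $C_k=\operatorname{diag}(c_{k1},\dots,c_{kn})$. Then

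$$\sum_kC_k^HWC_k=W-\gamma\gamma^H. \tag{2.4}$$

Since $F_V(C_kx)=\bar x\circ C_k^HWC_kx$, it follows that

$$\sum_kF_V(C_kx)=F_V(x)\qquad\text{whenever }\gamma^Hx=0. \tag{2.5}$$

The feasible set of (2.3) is nonempty, convex and compact. Choose an optimal $X$ of largest rank. Averaging shows that its range contains the range of every optimal matrix. Let $\mathcal N=\operatorname{range}(X)\cap\gamma^\perp$.

For $x\in\mathcal N$, choose $\delta>0$ with $X\succeq\delta xx^H$. By (2.5), the matrix

$$X'=X-\delta xx^H+\delta\sum_kC_kxx^HC_k^H$$

is feasible. Its objective value is that of $X$ plus $\delta\sum_k|\gamma^HC_kx|^2$. Thus each $\gamma^HC_kx$ is zero and $X'$ is optimal, so $C_kx\in\operatorname{range}(X')\subset\operatorname{range}(X)$. Hence $\mathcal N$ is invariant under the commuting matrices $C_k$.

If $\mathcal N\neq0$, it contains a common eigenvector $x$. Choose $j$ with $x_j\ne0$. Then $C_kx=c_{kj}x$ for all $k$, and (2.4) gives $\Gamma_{jj}x^HWx=x^HWx$. This contradicts $\Gamma_{jj}<1$.

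Therefore $\mathcal N=0$ and $X$ has rank one. Every optimal matrix is a multiple of $X$, and the condition $\operatorname{tr}(WX)=1$ gives uniqueness. Taking $L$ to be a point shows that $S_V=\operatorname{conv}S_V$. Lemma 2.1(b) covers the case in which $W^{-1}$ is complete Pick. □

With $L=L_m$, program (2.3) produces a stagnating vector $Vy$ whenever one exists. If $W^{-1}$ is complete Pick, we apply the program to $A^H$, which has eigenvector matrix $V^{-H}$ and the same stagnating vectors as $A$.

### 2.3. The Meaning of Convexity.

Denote the worst-case and ideal GMRES residual norms by

$$\psi_m(A)=\max_{\|b\|=1}\min_{p\in\Pi_m}\|p(A)b\|,\qquad\varphi_m(A)=\min_{p\in\Pi_m}\|p(A)\|.$$

Always $\psi_m\le\varphi_m$. To relate these quantities to $S_V$, we need to know that most points of $\mathcal H$ come from a spectrum.

LEMMA 2.4. *The points of $\operatorname{conv}S_V$ of the form $G(\lambda)$, with distinct nonzero $\lambda_j$, are dense in $\operatorname{conv}S_V$.*

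*Proof.* The rational map $\lambda\mapsto v=\overline{G(\lambda)}\in\mathcal H$ satisfies $\sum_jv_j\lambda_j^k=0$ for $1\le k\le n-1$. A vector $h$ in the kernel of its differential therefore satisfies $\sum_jv_j\lambda_j^{k-1}h_j=0$ for these $k$. These $n-1$ equations are independent, because all $v_j\neq0$ and the $\lambda_j$ are distinct. So the differential has rank $n-1$ and the map is dominant.

By Chevalley's theorem, its image contains $\{v\in\mathcal H:\pi(v)\ne0\}$ for some polynomial $\pi$ that is not identically zero on $\mathcal H$. Such a polynomial cannot vanish on all of $\mathcal H\cap\mathbb R^n$. The real affine hull of $S_V$ contains $\mathcal H\cap\mathbb R^n$, so $\pi(\bar u)\ne0$ on a dense subset of that hull. Finally, $\operatorname{conv}S_V$ is the closure of its relative interior. □

The experiments in [15, Section 2.2] suggested that $G$ maps onto $\mathcal H$. Some exceptions are unavoidable: $G(\lambda)=(1,1,-1)^T$ would force $\lambda_3=\lambda_1+\lambda_2$ and then $\lambda_1\lambda_2=0$.

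THEOREM 2.5. *For a fixed nonsingular $V$, the following are equivalent.*

(a) *$S_V$ is convex.*

(b) *$\psi_m(A)=\varphi_m(A)$ for all admissible $\lambda$ and $m$.*

(c) *For all admissible $\lambda$ and $m$, the matrix $A$ is $m$-stagnating if and only if the polynomial test fails.*

*Proof.* Assume (b). If $A$ is not $m$-stagnating, then $\|p(A)\|<1$ for some $p\in\Pi_m$, and $g=1-p$ passes the test. This gives (c).

Assume (c). By Lemma 2.2, every point $G(\lambda)$ of $\operatorname{conv}S_V$ lies in $S_V$. Lemma 2.4 and compactness give (a).

Now assume (a). Let $\mathcal A$ be the algebra of all matrices $VDV^{-1}$ with $D$ diagonal. By (2.1) and convexity, for each $\Theta'\succeq0$ there is a vector $c$ with $\operatorname{tr}(\Theta'Y)=c^HYc$ for all $Y\in\mathcal A$.

Let $p$ attain $\varphi_m(A)$, which is positive. Put $T=\zeta p(A)/\varphi_m(A)$, with $|\zeta|=1$ chosen so that $C=I-T$ is nonsingular. We use the optimality condition for spectral norm approximation [6, Corollary 7]. It provides $\Theta\succeq0$ with

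$$\operatorname{tr}\Theta=1,\qquad T^HT\Theta=\Theta,\qquad\operatorname{tr}(\Theta T^HA^k)=0\quad(1\le k\le m).$$

Choose $c$ for $\Theta'=C\Theta C^H$, and set $b=C^{-1}c$ and $\Delta=bb^H-\Theta$. Multiplication by $C$ maps $\mathcal A$ onto itself, so

$$\operatorname{tr}(\Delta C^HY)=0\qquad(Y\in\mathcal A). \tag{2.6}$$

Take $Y=I+T$ and take real parts. This gives $b^H(I-T^HT)b=0$. Since $\|T\|=1$, we get $T^HTb=b$, and hence $\Delta T^HT=\Delta$.

It follows that $\Delta C^H=\Delta(T^HT-T^H)=-\Delta T^HC$. Thus (2.6) gives $\operatorname{tr}(\Delta T^HY)=0$ for all $Y\in\mathcal A$. The choice $Y=T$ shows that $\|b\|=1$. The choices $Y=A^k$ show that $p(A)b$ is orthogonal to $Ab,\dots,A^mb$. So $p(A)b$ is the GMRES residual for $b$, and its norm is $\varphi_m(A)$. This proves (b). □

## 3. Results for Arbitrary Eigenvector Matrices.

In this section the spectrum is fixed and $V$ varies. We have $0<\varepsilon_m\le1$, and we define

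$$\kappa_m=\frac{1+\sqrt{1-\varepsilon_m^2}}{\varepsilon_m},\qquad\text{so that}\qquad\frac{\kappa_m+\kappa_m^{-1}}2=\frac1{\varepsilon_m}.$$

On polynomials of degree at most $m$, the functional $p(\lambda)\mapsto p(0)$ has norm $1/\varepsilon_m$ with respect to the maximum norm. The Hahn–Banach theorem therefore gives

$$\min_{u\in L_m}\|u\|_1=1/\varepsilon_m. \tag{3.1}$$

We combine this with the arguments behind the classical inequalities of Kantorovich and Wielandt.

THEOREM 3.1. *If $A$ is $m$-stagnating, then $\kappa(V)\ge\kappa_m$. Moreover, for $1\le\kappa\le\kappa_m$,*

$$\max_{\kappa(V)\le\kappa}\psi_m(V\Lambda V^{-1})=\frac{2\kappa\kappa_m}{\kappa^2+\kappa_m^2}, \tag{3.2}$$

*and the maximum is attained by a matrix $V$ with unit columns. In particular, $\kappa_m$ is the least condition number that permits $m$-stagnation.*

*Proof.* *First*, let $u=F_V(y)\in S_V$. From $(\sigma_1^2I-W)(W-\sigma_n^2I)\succeq0$ we obtain

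$$2\sigma_1\sigma_n\|y\|\|Wy\|\le\|Wy\|^2+\sigma_1^2\sigma_n^2\|y\|^2\le\sigma_1^2+\sigma_n^2.$$

Hence

$$\|u\|_1\le\|y\|\|Wy\|\le\tfrac12\left(\kappa(V)+\kappa(V)^{-1}\right). \tag{3.3}$$

Together with (2.2) and (3.1), this proves the first assertion.

*Second*, suppose that $\kappa(V)\le\kappa$ and $\rho=\|r_m\|>0$. Since $b^Hr_m=\rho^2$, we can write $r_m/\rho=\rho b+\rho'w$, where $\rho'=\sqrt{1-\rho^2}$ and $w\perp b$ is a unit vector. Let $B$ act as

$$\begin{pmatrix}\rho&\rho'\\ \rho'&(1+\rho'^2)/\rho\end{pmatrix}$$

in the basis $b,w$, and as the identity on the orthogonal complement. This block has determinant $1$ and trace $2/\rho$. Its eigenvalues are therefore $\tau^{\pm1}$, where $\tau\ge1$ and $\tau+\tau^{-1}=2/\rho$.

For $1\le k\le m$ we have $b^HBA^kb=r_m^HA^kb/\rho=0$. So $B^{1/2}AB^{-1/2}$ is $m$-stagnating. Its eigenvector matrix $B^{1/2}V$ has condition number at most $\tau\kappa$. The first assertion gives $\tau\ge\kappa_m/\kappa$, which is the upper bound in (3.2).

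*Finally*, let $u$ attain (3.1). Choose $z=a+is$, with $a,s$ real, such that $z_j^2=u_j$, and put $y=\bar z$. Since $e^Tu=1$,

$$a^Ts=0,\qquad\|a\|^2-\|s\|^2=1,\qquad\|a\|^2+\|s\|^2=1/\varepsilon_m.$$

Thus $(\|a\|\pm\|s\|)^2=\kappa_m^{\pm1}$. If $s=0$, then $\kappa_m=1$, and $V=I$, $b=y$ give stagnation. Otherwise let $\hat a,\hat s$ be the normalized vectors and set

$$W=\frac{\kappa+\kappa^{-1}}2I+i\,\frac{\kappa-\kappa^{-1}}2(\hat s\hat a^T-\hat a\hat s^T),\qquad V=W^{1/2}.$$

The vectors $f_\pm=(\hat a\pm i\hat s)/\sqrt2$ are eigenvectors of $W$ with eigenvalues $\kappa^{\pm1}$. The other eigenvalues lie between these, so $\kappa(V)=\kappa$. The diagonal of $W$ is constant, so a scalar multiple of $V$ has unit columns.

The vectors $y$ and $z$ lie in the span of $f_\pm$, with $|f_\pm^Hy|^2=\kappa_m^{\mp1}/2$ and $|f_\pm^Hz|^2=\kappa_m^{\pm1}/2$. Hence

$$\|Vy\|^2=\|V^{-1}z\|^2=\tfrac12(\kappa/\kappa_m+\kappa_m/\kappa).$$

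For every $p\in\Pi_m$ we have $1=u^Hp(\lambda)=(V^{-1}z)^Hp(A)Vy$. By the Cauchy–Schwarz inequality, $b=Vy/\|Vy\|$ attains (3.2). □

Inequality (3.3) strengthens the bound $\|u\|\le\kappa(V)$ of [15, Lemma 2.6]. The classical residual bound [12] is $\kappa\varepsilon_m=2\kappa\kappa_m/(1+\kappa_m^2)$. For $\kappa\le\kappa_m$, replacing the $1$ in its denominator by $\kappa^2$ makes it sharp for every spectrum.

For $\lambda=(1,\lambda_0e^{i\theta})^T$ we find

$$\kappa_1=\frac{1+\lambda_0+2\sqrt{\lambda_0}\,|\cos(\theta/2)|}{|1-\lambda_0e^{i\theta}|},$$

which contains all three cases of [15, Section 3].

## 4. Stagnation for Extreme Eigenvector Matrices.

Following [15], $V$ is *extreme* if it has unit columns, $n-1$ of its singular values are equal, and the remaining one is different. Then $W=\alpha I+n\beta qq^H$ with $\|q\|=1$, $\alpha>0$ and $\beta\ne0$. The unit diagonal forces $|q_j|^2=1/n$. After changing the phases of the columns, we may assume that

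$$W=\alpha I+\beta ee^T.$$

The eigenvalues of $W$ are $\alpha$ and $\alpha+n\beta$. With $\kappa=\kappa(V)$, this gives

$$1+\frac{2\alpha}{n\beta}=c\operatorname{sign}\beta,\qquad c=\frac{\kappa^2+1}{\kappa^2-1}. \tag{4.1}$$

For $u\in\mathcal H$, define

$$h_j(t)=1+2t\operatorname{Re}u_j-t^2(\operatorname{Im}u_j)^2,\qquad f_u(t)=\frac1n\sum_{j=1}^n\sqrt{h_j(t)}.$$

Let $M(u)$ be the supremum of $f_u$ over the interval of $t\ge0$ on which all $h_j(t)\ge0$. If $u$ is real and nonnegative, then $M(u)=\infty$. Otherwise the interval is compact. In both cases $M(u)>1$, because $f_u(0)=1$ and $f_u'(0)=1/n$.

THEOREM 4.1. *If $V$ is extreme, then*

$$S_V=\left\{u\in\mathcal H: M(u)\ge\frac{\kappa^2+1}{\kappa^2-1}\right\}.$$

*For each such $u$ there is a $t>0$ with $f_u(t)=c$. With the column phases chosen as above, a solution of $F_V(y)=u$ is*

$$y_j=\frac{\sqrt{h_j(t)}-(\operatorname{sign}\beta)(1+it\operatorname{Im}u_j)}{\sqrt{2\alpha t}}. \tag{4.2}$$

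*Proof.* The equation $F_V(y)=u$ reads

$$u_j=\alpha|y_j|^2+\beta s\bar y_j\quad(1\le j\le n),\qquad s=e^Ty. \tag{4.3}$$

Multiplying $y$ by a phase, we may assume that $s\ge0$. If $s=0$, then $u$ is nonnegative and $M(u)=\infty$.

For $s>0$, substitute

$$t=\frac{2\alpha}{\beta^2s^2},\qquad\zeta_j=1+\frac{2\alpha\bar y_j}{\beta s}.$$

The first $n$ equations in (4.3) become $tu_j=\frac12(|\zeta_j|^2-1)+i\operatorname{Im}\zeta_j$. Using (4.1) for the last equation, we see that (4.3) is equivalent to

$$\operatorname{Im}\zeta_j=t\operatorname{Im}u_j,\qquad(\operatorname{Re}\zeta_j)^2=h_j(t),\qquad\frac1n\sum_j\zeta_j=c\operatorname{sign}\beta. \tag{4.4}$$

Any solution of (4.4) satisfies $c\le f_u(t)\le M(u)$.

Conversely, suppose that $M(u)\ge c$. The supremum is attained or infinite, and $f_u(0)=1<c$. Hence $f_u(t)=c$ for some $t>0$. Since $\sum_j\operatorname{Im}u_j=0$, the numbers $\zeta_j=(\operatorname{sign}\beta)\sqrt{h_j(t)}+it\operatorname{Im}u_j$ solve (4.4). Undoing the substitution gives (4.2). □

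COROLLARY 4.2. *Let $V$ be extreme and let $M_m=\sup_{u\in L_m}M(u)$. Then $A$ is $m$-stagnating if and only if*

$$\kappa(V)\ge\sqrt{\frac{M_m+1}{M_m-1}},$$

*where the right side is $1$ if $M_m=\infty$. For complete stagnation, $M_{n-1}=M(G(\lambda))$.*

*Proof.* By (2.2) and Theorem 4.1, it suffices to show that a finite $M_m$ is attained. Every $c>1$ arises from an extreme matrix, so each set $\{u\in L_m:M(u)\ge c\}$ is compact. For $1<c<M_m$ these sets are nonempty and nested, so they have a common point. □

*Example.* For $\lambda=(1,2,3)^T$ we have $G(\lambda)=(3,-3,1)^T$. The least condition number that permits complete stagnation is $\kappa_2=7+4\sqrt3\approx13.93$. For extreme matrices,

$$M_2=\max_{0\le t\le1/6}\tfrac13\left(\sqrt{1+6t}+\sqrt{1-6t}+\sqrt{1+2t}\right)\approx1.00855,$$

and the threshold is approximately $15.33$.

### 4.1. Singular Values That Force Convexity.

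We now prove the convexity suggested in [15, Section 4.1], together with a converse. The columns of $V$ are not normalized in this theorem, except in the statement about extreme matrices.

THEOREM 4.3. *If at least $n-1$ singular values of $V$ are equal, then $S_V$ is convex. Every extreme matrix is of Pick type. Conversely, let $n\ge4$, and let $\sigma_1\ge\dots\ge\sigma_n>0$ be a list in which no $n-1$ entries are equal. Then some real $V$ with these singular values has a nonconvex $S_V$.*

The converse rests on one family of matrices of order 4. We use the orthonormal coordinates

$$\xi_1=\frac{y_1+y_2}{\sqrt2},\quad\xi_2=\frac{y_3+y_4}{\sqrt2},\quad\zeta_1=\frac{y_1-y_2}{\sqrt2},\quad\zeta_2=\frac{y_3-y_4}{\sqrt2}.$$

LEMMA 4.4. *Suppose that, in these coordinates,*

$$W=\begin{pmatrix}1&\rho\\ \rho&1\end{pmatrix}\oplus(p_1)\oplus(p_2),$$

*where $\rho\neq0$ is real, $p_1,p_2>0$, and $p_1^2<1-\rho^2<p_2^2$. Then $S_V$ is not convex.*

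*Proof.* Put $\xi_1'=\xi_1+\rho\xi_2$, $\xi_2'=\rho\xi_1+\xi_2$, and $\ell_k=\xi_k'+p_k\xi_k$. For $u=F_V(y)$ and $k=1,2$,

$$s_k:=u_{2k-1}+u_{2k}=\bar\xi_k\xi_k'+p_k|\zeta_k|^2,\qquad t_k:=u_{2k-1}-u_{2k}=p_k\bar\xi_k\zeta_k+\bar\zeta_k\xi_k'.$$

In particular, $\operatorname{Re}t_k=\operatorname{Re}(\bar\zeta_k\ell_k)$.

Let $\mathcal Q$ be the three-dimensional real space of forms $a_1|\xi_1|^2+a_2|\xi_2|^2+a_3\operatorname{Re}(\bar\xi_1\xi_2)$. On it define the functional $\chi=a_3/\rho-a_1-a_2$. The kernel of $\chi$ is spanned by

$$Q_k=\operatorname{Re}(\bar\xi_k\xi_k')=|\xi_k|^2+\rho\operatorname{Re}(\bar\xi_1\xi_2),\qquad k=1,2.$$

The values $\chi(|\ell_k|^2)=1-\rho^2-p_k^2$ have opposite signs. Hence there are $c_1,c_2>0$ with

$$c_1|\ell_1|^2+c_2|\ell_2|^2=\delta_1Q_1+\delta_2Q_2.$$

Comparing the coefficients of $|\xi_k|^2$ shows that $\delta_k>0$. With $\theta_k=\sqrt{c_k/(\delta_kp_k)}$, we obtain

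$$\sum_k\delta_k\operatorname{Re}(s_k-2p_k\theta_kt_k)=\sum_k\delta_kp_k|\zeta_k-\theta_k\ell_k|^2.$$

The left side is real-linear in $u$. Let $S'$ be the subset of $S_V$ on which it vanishes. Then $S'$ is the image of the normalized vectors $y$ with $\zeta_k=\theta_k\ell_k$ for $k=1,2$. For these vectors,

$$\operatorname{Re}t_k=\theta_k|\ell_k|^2,\qquad\operatorname{Re}(s_k-p_k\theta_kt_k)=Q_k,\qquad\operatorname{Im}t_1=2\theta_1p_1\rho\operatorname{Im}(\bar\xi_1\xi_2).$$

The forms $Q_1,Q_2,|\ell_1|^2$ span $\mathcal Q$. So a fixed real-linear map sends each $u\in S'$ to the $2\times2$ matrix $\xi\xi^H$.

The image of $S'$ consists of matrices of rank one, and every direction of $\xi$ occurs. The average of two such matrices with independent $\xi$ has rank two. Thus $S'$ is not convex, and neither is $S_V$. □

*Proof of Theorem 4.3.* Suppose that $W=\alpha I+\beta qq^H$ with $\alpha>0$. If $\beta=0$, Lemma 2.1(c) applies. Otherwise, passing to $W^{-1}$ if necessary, assume that $\beta>0$. Indices with $q_j=0$ form $1\times1$ blocks and may be removed. An extreme matrix has no such indices.

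After column scaling, $W=ee^T+\operatorname{diag}(\alpha_j)$ with all $\alpha_j>0$. Its matrix of reciprocals is

$$ee^T-\operatorname{diag}\big(\alpha_j/(1+\alpha_j)\big).$$

This matrix has a positive diagonal and is negative definite on $e^\perp$, so it has exactly one positive eigenvalue. Lemma 2.3 now applies.

For the converse, the hypothesis gives $\sigma_1>\sigma_{n-1}$ and $\sigma_2>\sigma_n$. Let $B$ be obtained by conjugating $\operatorname{diag}(\sigma_1^2,\sigma_n^2)$ by a small nonzero plane rotation. In the coordinates above, take the $4\times4$ Gram matrix $B\oplus(\sigma_{n-1}^2)\oplus(\sigma_2^2)$.

Scale eigenvectors 1 and 2 by $B_{11}^{-1/2}$, and eigenvectors 3 and 4 by $B_{22}^{-1/2}$. The Gram matrix then has the form in Lemma 4.4, with $\rho\neq0$. As the angle tends to zero,

$$\rho\to0,\qquad p_1\to\sigma_{n-1}^2/\sigma_1^2<1,\qquad p_2\to\sigma_2^2/\sigma_n^2>1.$$

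So the lemma applies for small angles. Let $W$ be the direct sum of the unscaled Gram matrix and $\operatorname{diag}(\sigma_3^2,\dots,\sigma_{n-2}^2)$. By Lemma 2.1, $V=W^{1/2}$ has the required properties. □

By Theorem 2.5, the same lists of singular values are exactly those that guarantee, for $n\ge4$, that the polynomial test is exact for every spectrum.

## 5. Stagnation for Poorly Conditioned Eigenvector Matrices.

Extreme matrices are rare when $n>2$. We now treat a class with nonempty interior.

Let $q$ and $b_0$ be unit right and left singular vectors for $\sigma_n$, so that $Vq=\sigma_nb_0$. Assume that $\mu=\min_j|q_j|>0$, and define

$$\eta=\frac{\sigma_1\sigma_n}{\mu\,\sigma_{n-1}^2}.$$

If $V$ tends to a matrix of rank $n-1$ whose null vector has no zero entry, then $\eta\to0$. Such limits form an open dense subset of the singular matrices.

THEOREM 5.1. *If $\eta\le1/2$, then $V$ is of Pick type. Consequently, for every admissible spectrum and every $m$, the polynomial test is exact and $\psi_m(A)=\varphi_m(A)$. Program (2.3), applied to $A^H$, finds a stagnating vector whenever one exists.*

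*Proof.* Write $W^{-1}=\sigma_n^{-2}qq^H+N$. Here $Nq=0$, and the eigenvalues of $N$ on $q^\perp$ lie in $[\sigma_1^{-2},\sigma_{n-1}^{-2}]$. A diagonal congruence takes $W^{-1}$ to

$$ee^T+E,\qquad E_{ij}=\frac{\sigma_n^2N_{ij}}{q_i\bar q_j}.$$

We have $|E_{ij}|\le\sigma_n^2/(\mu^2\sigma_{n-1}^2)\le\eta^2\le1/4$. So no entry vanishes, and the matrix of reciprocals has entries

$$R_{ij}=1-E_{ij}+\frac{E_{ij}^2}{1+E_{ij}}.$$

Let $x\ne0$ satisfy $e^Tx=0$, and put $\xi_j=x_j/\bar q_j$. Then $\xi\perp q$, and

$$x^HEx=\sigma_n^2\,\xi^HN\xi\ge(\sigma_n/\sigma_1)^2\|\xi\|^2.$$

The symmetric matrix $[\,|N_{ij}|^2]$ has row sums at most $\|N\|^2$, and hence norm at most $\sigma_{n-1}^{-4}$. Therefore

$$\left|\sum_{i,j}\frac{\bar x_ix_jE_{ij}^2}{1+E_{ij}}\right|\le\frac{4\sigma_n^4}{3\mu^2}\sum_{i,j}|\xi_i||\xi_j||N_{ij}|^2\le\frac43\eta^2\left(\frac{\sigma_n}{\sigma_1}\right)^2\|\xi\|^2.$$

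Since $\frac43\eta^2<1$, we get $x^HRx<0$. The diagonal of $R$ is positive, so $R$ has exactly one positive eigenvalue. The remaining statements follow from Lemma 2.3 and Theorem 2.5. □

### 5.1. Deciding Stagnation from One Run.

For small $\eta$, a single run of GMRES gives almost the same information as the semidefinite program. Let $\rho_m$ be the $m$th residual norm for the right-hand side $b_0$. It is positive, because $q$ has no zero entry and $A$ has at least $m+1$ distinct eigenvalues. Define

$$\omega_m=\frac{\sqrt{1-\rho_m^2}}{\rho_m},\qquad\Phi(\omega)=\begin{cases}1,&0\le\omega\le1/2,\\[2pt] \dfrac{4\omega}{1+4\omega^2},&\omega\ge1/2.\end{cases}$$

The value $\omega_m=1/2$ corresponds to $\rho_m=2/\sqrt5$.

THEOREM 5.2. *Suppose that $\eta\le1/2$. For every admissible spectrum and every $m$:*

(a) *$A$ is $m$-stagnating if $\omega_m\le\frac12-\eta$, and is not $m$-stagnating if $\omega_m>\frac12+\eta$.*

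(b) *$(1-\eta)\Phi(\omega_m)\le\psi_m(A)\le(1+\eta)\Phi(\omega_m)$.*

*Proof.* Let $g\ne0$ have degree at most $m$, with $g(0)=0$. Put $\delta=q^Hg(\Lambda)q$ and $D=g(\Lambda)-\delta I$. Then $Dq\perp q$. Also $D\ne0$, since $g$ cannot be constant on $m+1$ points. We have

$$g(A)=\delta I+xb_0^H+K,\qquad x=\frac{VDq}{\sigma_n},\qquad K=VDV^{-1}(I-b_0b_0^H).$$

Here $x\perp b_0$, and

$$\|x\|\ge\frac{\sigma_{n-1}\mu\|D\|}{\sigma_n},\qquad\|K\|\le\frac{\sigma_1\|D\|}{\sigma_{n-1}}\le\eta\|x\|. \tag{5.1}$$

As $g$ varies, $g(A)b_0=\delta b_0+x$ runs through the nonzero vectors in the span of $Ab_0,\dots,A^mb_0$. The sine of the angle between $b_0$ and this subspace is $\rho_m$. Hence

$$\max_g\frac{|\delta|}{\|x\|}=\omega_m. \tag{5.2}$$

Multiplying a maximizer by a complex scalar, we can obtain $\delta=\omega_m\|x\|$ with any prescribed value of $\|x\|$.

The Hermitian part of $xb_0^H$ has least eigenvalue $-\|x\|/2$. By (5.1), the least eigenvalue of the Hermitian part of $g(A)$ is therefore within $\eta\|x\|$ of $\operatorname{Re}\delta-\|x\|/2$. So the polynomial test fails if $\omega_m\le\frac12-\eta$ and succeeds if $\omega_m>\frac12+\eta$. Theorem 5.1 gives (a).

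For (b), let $p=1-g$, now allowing $g=0$. Put $t=\|x\|$ and $a=|1-\delta|$. Then

$$\nu:=\|(1-\delta)I-xb_0^H\|=\frac t2+\sqrt{\frac{t^2}4+a^2}\ge t.$$

By (5.1), $\|p(A)\|$ lies between $(1-\eta)\nu$ and $(1+\eta)\nu$.

With $s=a/\nu\in[0,1]$, we have $t=\nu(1-s^2)$. By (5.2),

$$1\le a+\omega_mt=\nu\big(s+\omega_m(1-s^2)\big)\le\frac{\nu}{\Phi(\omega_m)},$$

because the maximum of $s+\omega(1-s^2)$ on $[0,1]$ is $1/\Phi(\omega)$. Equality is attained by taking the maximizing $s$ and choosing $g$ with $t=\Phi(\omega_m)(1-s^2)$ and $\delta=\omega_mt$. Thus $\min_g\nu=\Phi(\omega_m)$.

This proves the bounds in (b) for $\varphi_m(A)$, which equals $\psi_m(A)$ by Theorem 5.1. □

COROLLARY 5.3. *If $\mu>0$ and*

$$\kappa(V)\ge\frac4\mu\left(\frac{\sigma_1}{\sigma_{n-1}}\right)^2\frac1{\varepsilon_m},$$

*then $A$ is $m$-stagnating.*

*Proof.* The hypothesis says that $\eta\le\varepsilon_m/4\le1/4$. Let $u$ attain (3.1). In the notation of the last proof,

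$$0=u^Hg(\lambda)=\delta+u^HDe,$$

so $|\delta|\le\|D\|/\varepsilon_m$. By (5.1) and (5.2),

$$\omega_m\le\frac{\sigma_n}{\mu\sigma_{n-1}\varepsilon_m}\le\frac{\eta}{\varepsilon_m}\le\frac14\le\frac12-\eta.$$

Now apply Theorem 5.2(a). □

By Theorem 3.1, $\kappa(V)\ge1/\varepsilon_m$ is necessary for stagnation. The sufficient condition exceeds this by a factor that does not depend on the spectrum or on $m$.

## 6. Stagnation of Real Matrices.

A real matrix can have complex stagnating vectors and no real ones [15, Section 6.2]. Theorem 6.1 of [15] excludes this for complete stagnation when the spectrum is real and $V$ is extreme or of order 3. For $V$ of Pick type, we can allow nonreal eigenvalues and any $m$.

THEOREM 6.1. *Let $A$ be real with distinct eigenvalues, and let $V$ be of Pick type. This holds, in particular, if $V$ is extreme or $\eta\le1/2$. If $A$ is $m$-stagnating, then it has a real $m$-stagnating vector.*

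*Proof.* Replacing $A$ by $A^T$ if necessary, assume that $W$ is complete Pick. Scale the eigenvectors so that $\bar V=VP$ and $\bar\lambda=P\lambda$ for a symmetric permutation matrix $P$. Then $\bar W=PWP$. In Lemma 2.3, the same relation holds for $R$, hence for its positive part $aa^H$, and hence for $\gamma\gamma^H$.

Consider the map $X\mapsto P\bar XP$. It preserves positive semidefiniteness and the objective in (2.3). It sends $u=\operatorname{diag}(WX)$ to $P\bar u$, and $P\bar u\in L_m$ whenever $u\in L_m$. So it fixes the unique solution $yy^H$ of (2.3) with $L=L_m$.

For the stagnating vector $b=Vy$, this gives

$$\overline{bb^H}=VP\,\overline{yy^H}\,PV^H=bb^H.$$

Thus $b$ is a unimodular multiple of a real vector, and that vector also stagnates. □

## 7. Conclusions.

We have extended the two-dimensional stagnation theorem of [15] to all dimensions and to partial stagnation. For each spectrum we determined the least eigenvector condition number that permits stagnation, and the sharp residual bound below it. For extreme eigenvector matrices we obtained a necessary and sufficient threshold and proved that $S_V$ is convex. For eigenvector matrices near a generic singular matrix, a semidefinite program decides stagnation exactly, and one run of GMRES determines every worst-case residual norm to relative accuracy $\eta$. In both classes, real right-hand sides suffice for stagnation of real matrices with distinct eigenvalues.

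We have not given an explicit criterion for an arbitrary individual $V$. Theorems 2.5 and 4.3 show that for $n\ge4$ such a criterion must go beyond the polynomial test.
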